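# The Price of Not Knowing the Transform in Streaming Low-Tubal-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of a low-tubal-rank approximation depends on the transform applied to the tubes, and a good transform is often recognized only after the data have been seen. Tensor Frequent Directions, however, fixes it before the stream begins. We determine the memory needed to postpone this choice. Let slices of size $d\times\rho$ arrive one at a time, and ask for a $(1+\varepsilon)$-optimal projection of tubal rank $k$ under any of $q$ unitary transforms, where $q=\infty$ is allowed. One transform takes $O(dk\rho/\varepsilon)$ space. We show that deterministic one-pass algorithms pay an additional factor of
$$\min\{\sqrt q,\ \sqrt\rho,\ 1/\varepsilon\},$$
unless storing the covariances is cheaper. Direct uses of Frequent Directions pay $\min\{q,\rho\}$. Our upper and lower bounds agree up to logarithmic factors whenever $d\ge\max\{\rho,40k\}$ and $\varepsilon$ is below an absolute constant. For large $d$, a polynomial-time algorithm attains the bound by coupling sketches of different unfoldings. In that regime the factor disappears if the algorithm has a second pass or logarithmically many random bits.

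## I. Introduction

Videos, hyperspectral images and sensor records are naturally stored as tensors, and the tensor singular value decomposition (t-SVD) [2] is a standard way to compress them. It transforms each tube and then takes a matrix SVD of each frontal slice. Truncation is optimal in the Frobenius norm for every unitary transform [3], [4]. The error itself can depend strongly on the transform, which is therefore often selected from several candidates or learned from the data [5].

When the tensor is too large to store, it must be sketched as it arrives. Yi, Wang, Wang and Wang [1] introduced t-FD, a deterministic one-pass sketch based on Frequent Directions (FD) [6], [7]. They compared it with MtFD, which runs FD on vectorized slices. The two methods are opposite extremes. For relative error $\varepsilon$, t-FD stores $O(dk\rho/\varepsilon)$ numbers and serves one transform. MtFD serves every transform if it stores $O(dk\rho^2/\varepsilon)$ numbers. How much of this factor $\rho$ is due to the tensor structure, and how much to knowing the transform in advance?

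This paper answers that question. Put $\mu=\min\{\sqrt q,\sqrt\rho,1/\varepsilon\}$. The contributions are as follows.

- We give a deterministic polynomial-time algorithm, *coupled FD*, that serves $q$ transforms with $O(dk\rho\mu/\varepsilon)$ numbers, plus a core whose size is independent of $d$ and of the stream length (Theorem 1).
- We prove a matching lower bound for all deterministic one-pass algorithms. For $k\ge3$ it holds even if the algorithm only has to output one near-optimal transform with its projection (Theorem 2).
- We show that the lower bound is tight up to logarithms for all $d\ge\rho$, with no core, if computation is unrestricted (Theorem 3). For $n\times n$ slices and constant $\varepsilon$, serving all unitary transforms thus takes $\tilde\Theta(kn^2)$ bits, against order $kn^3$ numbers for MtFD.
- We show that, for large $d$, randomness or a second pass removes the factor $\mu$ (Theorem 4). For matrices, by contrast, FD is optimal up to word size even among randomized algorithms [7], [8].

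The results are theoretical, and no experiments are reported.

## II. Related work

### A. Streaming low-rank tensor approximation

Randomized one-pass sketches are known for the Tucker and CP formats [11], [12] and for the t-SVD under a given transform [9], [10]. Newman and Keegan [5] optimize the transform with the whole tensor available. The closest work is [1], which treats the Fourier transform and gives no lower bound. We know of no earlier analysis of the space needed when the transform is chosen after the stream.

### B. Frequent Directions

FD gives a $(1+\varepsilon)$-optimal rank-$k$ projection with $O(dk/\varepsilon)$ numbers [7], and $\Omega(dk/\varepsilon)$ bits are necessary [8]. It also preserves the costs of all projections of a given rank. See [13], [14] for sketches with this property. A tubal projection has rank $k\rho$ in dimension $d\rho$, so these general results give bounds of order at least $dk\rho^2/\varepsilon$ here.

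We borrow several ideas. Updating the coefficient factor of a sketch is familiar from incremental SVD [15]. Attaching hidden data to known anchor coordinates comes from [8]. Theorem 3 uses greedy approximation [16], matrix multiplicative weights [17] and merge-and-reduce [21]. Lemma 3 is related to the Kraus-rank reduction of Lancien and Winter [18]. The main new ingredients are the coupling of FD runs and a hard instance in which each transform pairs the same anchors with different hidden data.

## III. Notations and preliminaries

The input $\mathcal A\in\mathbb R^{n\times d\times\rho}$ arrives as horizontal slices $X_1,\dots,X_n\in\mathbb R^{d\times\rho}$. Let $x_t\in\mathbb R^d\otimes\mathbb R^\rho$ be the vectorization of $X_t$, and put
$$A=[x_1,\dots,x_n],\qquad Y=[X_1,\dots,X_n],\qquad C=AA^T .$$
For a unit vector $m\in\mathbb C^\rho$, let $Z_m=(I\otimes m^*)A$ and $C_m=Z_mZ_m^*$.

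We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\tau_j(Z)=\sum_{i>j}\sigma_i(Z)^2$. Projectors are orthogonal, and $P^\perp=I-P$. Throughout, $1\le k<d$, $\rho\ge2$, $0<\varepsilon\le1$ and $K=k\rho$.

**Definition 1 (Tubal projector).** Let $M$ be a $\rho\times\rho$ unitary matrix, and let $m_1,\dots,m_\rho$ be the columns of $M^{-1}$, called its *directions*. An *$M$-projector* is
$$\Pi=\sum_{i}P_i\otimes m_im_i^*,$$
where each $P_i$ is a rank-$k$ projector on $\mathbb C^d$. Its cost is
$$\operatorname{cost}(\Pi)=\operatorname{tr}(\Pi^\perp C)=\sum_i\|P_i^\perp Z_{m_i}\|_F^2 .$$

The matrices $Z_{m_i}$ are the transposed frontal slices in the transform domain. Thus the cost is the tensor projection error of [1] with $M$ in place of the Fourier transform. Its minimum, $\mathrm{OPT}_M=\sum_i\tau_k(Z_{m_i})$, is the squared error of the truncated t-SVD.

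**Definition 2 (Query and selection).** Fix a nonempty closed set $\mathcal M$ of at most $q\le\infty$ unitary matrices. A projector is *admissible* if it is an $M$-projector for some $M\in\mathcal M$.

- In the *query problem*, some $M\in\mathcal M$ is revealed after the stream. The algorithm must return an $M$-projector of cost at most $(1+\varepsilon)\mathrm{OPT}_M$.
- In the *selection problem*, it must return an admissible projector, with its transform, of cost at most $(1+\varepsilon)\min_{M\in\mathcal M}\mathrm{OPT}_M$.

**Definition 3 (Bit model).** The stream has at most $N$ slices, with integer entries in $[-N,N]$. Here $N\ge(d\rho/\varepsilon)^{c_0}$ for a large absolute constant $c_0$. An additive error $1/N$ is allowed. Space is the number of bits retained between slices, and computation is unrestricted. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$.

When we count *numbers* instead of bits, we assume exact arithmetic, as in [1], [7], and we count all working memory.

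## IV. The proposed coupled FD algorithm

### A. Algorithmic procedure

An *FD run of size $\ell$* reads a matrix $Z$ in blocks of columns and keeps a matrix $B$ with $\ell$ columns, initially zero. For a new block $X$, it computes the SVD $[B,X]=U\Sigma Q^*$, padding the singular values with zeros if needed. It then sets
$$B\leftarrow[B,X]\,T,\qquad T=\begin{pmatrix}T_0\\T_1\end{pmatrix}=Q_{:,1:\ell}\operatorname{diag}\Big(\sqrt{1-\sigma_\ell^2/\sigma_j^2}\Big)_{j\le\ell}.$$
Here $T_0$ has $\ell$ rows, and a diagonal entry is zero when $\sigma_j=0$.

Since $\|T\|\le1$, induction gives $B=ZS$ with $\|S\|\le1$. Let $S_t$ be the rows of $S$ that belong to block $t$. An update replaces each old $S_t$ by $S_tT_0$ and appends $T_1$. The matrix $S$ is too large to store, but its second moments are not.

> **Algorithm 1: coupled FD**
>
> 1. Set $L=K+\lceil64K\mu/\varepsilon\rceil$ and $s=1+\lceil1/(\varepsilon\mu)\rceil$.
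> 2. Maintain $\|A\|_F^2$ and a *main run* of size $L$ on $Y$.
> 3. Maintain *side runs* according to the first case that applies.
>    - (a) If $\mu=1/\varepsilon$, keep none.
>    - (b) If $\mu=\sqrt\rho$, keep one run of size $Ks$ on $A$. This is MtFD.
>    - (c) If $\mu=\sqrt q$, keep a run of size $ks$ on $Z_m$ for each direction $m$ of each $M\in\mathcal M$. This is one small t-FD per transform.
> 4. Let the vector $c_t$ list the entries of $S_t^*$ from all runs, and maintain $\Gamma=\sum_tc_tc_t^*$. An arrival applies one known linear map $\Theta$ to all old $c_t$ and creates one new vector $c$. The update is $\Gamma\leftarrow\Theta\Gamma\Theta^*+cc^*$.

From now on, $B$ and $S$ refer to the main run. Define
$$\hat Y=YSS^+=B(S^*S)^+S^* .$$
Form $\hat A$ and $\hat Z_m$ from the slices of $\hat Y$ in the same way as $A$ and $Z_m$ are formed from those of $Y$. For a side run $B'=ZS'$, with $Z=A$ or $Z=Z_m$, put
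$$\hat C[Z]=B'B'^*+\hat Z\hat Z^*-(\hat ZS')(\hat ZS')^* . \tag{1}$$
In words, the main run estimates what the side run has discarded.

Set $\hat C_m=\hat Z_m\hat Z_m^*$ in case (a), $\hat C_m=(I\otimes m^*)\hat C[A](I\otimes m)$ in case (b), and $\hat C_m=\hat C[Z_m]$ in case (c). The estimate of the cost is
$$\widehat{\operatorname{cost}}(\Pi)=\|A\|_F^2-\sum_i\operatorname{tr}(P_i\hat C_{m_i}).$$

It can be computed from the stored data. Indeed, $S^*S$ is a sum of submatrices of $\Gamma$, so the $t$-th slice of $\hat Y$ is a known linear function of $c_t$. Hence $\hat Z\hat Z^*$ and $\hat ZS'$ are obtained from $\Gamma$ by matrix multiplication. A query is answered by letting $P_i$ project onto the top $k$ eigenvectors of $\hat C_{m_i}$.

### B. Error bounds and optimality

**Theorem 1 (Coupled FD).** Algorithm 1 is deterministic, makes one pass, and stores $O(dk\rho\mu/\varepsilon+L^2\rho^2)$ numbers. For every admissible $\Pi$,
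$$|\widehat{\operatorname{cost}}(\Pi)-\operatorname{cost}(\Pi)|\le\tfrac\varepsilon3\operatorname{cost}(\Pi). \tag{2}$$
Minimizing $\widehat{\operatorname{cost}}$ therefore solves both the query and the selection problem.

To cover small $d$ as well, define
$$\Psi=\min\Big\{\frac{dk\rho\,\mu}{\varepsilon},\ d^2\rho\,\mu^2\Big\}.$$
When the second term is the smaller one, it is the cost of storing $C$ or all the matrices $C_m$.

**Theorem 2 (Lower bound).** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $d\ge40k$ and $1\le q\le\infty$. There is a set $\mathcal M_0$ of at most $q$ real orthogonal transforms such that, whenever $\mathcal M\supseteq\mathcal M_0$, every deterministic one-pass algorithm for the query problem needs $\Omega(\Psi)$ bits. If $k\ge3$, the same holds for the selection problem.

**Theorem 3 (Matching upper bound).** If $d\ge\rho$, then for every $\mathcal M$ both problems have a deterministic one-pass algorithm using $\tilde O(\Psi)$ bits.

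**Corollary 1.** Let $d\ge\max\{\rho,40k\}$ and $\varepsilon\le\varepsilon_0$. The deterministic space complexity of the query problem for the worst set of $q$ transforms is $\tilde\Theta(\Psi)$. For the full orthogonal or unitary group it is
$$\tilde\Theta\Big(\min\Big\{\frac{dk\rho}{\varepsilon^2},\ \frac{dk\rho^{3/2}}{\varepsilon},\ d^2\rho^2\Big\}\Big).$$
For $k\ge3$, the selection problem has the same complexity.

**Theorem 4 (Randomness or a second pass).** For every $\mathcal M$, both problems can be solved with $O(dk\rho/\varepsilon)+\operatorname{poly}(k\rho/\varepsilon)$ numbers by a deterministic two-pass algorithm. The same space suffices for a one-pass algorithm that uses $O(\log(d\rho/\varepsilon))$ random bits. On each fixed stream, it succeeds for all transforms simultaneously with probability at least $0.9$. In the bit model, $O(\log N)$ bits per number suffice.

**Remark 1.** The projection bound of [1] contains a data-dependent constant $c\in[1,\rho]$. Applying the matrix guarantee of [7] at each frequency removes it, which gives the baseline $O(dk\rho/\varepsilon)$ used here. The case $q=1$ of Theorem 2 shows that this baseline is optimal in the worst case, up to word size, when $d\ge k/\varepsilon$.

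### C. Extension to order-$p$ tensors

For a tensor of order $p>3$, merge the last $p-2$ modes, so that $\rho=n_3\cdots n_p$. A product of unitary transforms along these modes is a unitary transform on $\mathbb C^\rho$. Hence Theorems 1, 3 and 4 apply unchanged.

### D. Comparison to matricization FD

The table gives the leading space term in units of $dk\rho/\varepsilon$.

| Method | $q$ transforms | All unitary transforms |
|---|---|---|
| One t-FD per transform | $q$ | not applicable |
| MtFD | $\rho$ | $\rho$ |
| Coupled FD, and the lower bound | $\min\{\sqrt q,\sqrt\rho,1/\varepsilon\}$ | $\min\{\sqrt\rho,1/\varepsilon\}$ |
| Randomized, or two passes | $1$ | $1$ |

The square root has a simple source. The side runs are $\mu^2$ times as expensive as the main run at equal accuracy. The error of (1) is essentially the geometric mean of the two errors. We can therefore make the side runs $\mu$ times less accurate and the main run $\mu$ times more accurate.

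### E. Complexity analysis

The main run stores $dL$ numbers. The side runs store at most $\mu^2dKs\le3dK\mu/\varepsilon$ numbers. Each $c_t$ has length $O(L\rho)$, so $\Gamma$ has $O(L^2\rho^2)$ entries. Each $\hat C_m$ is handled in factored form, with rank $O(L)$. An update or a query takes $d\cdot\operatorname{poly}(k\rho/\varepsilon)$ operations.

The core $\Gamma$ does not dominate once $d\ge L\rho^2$. For smaller $d$, the matching bound comes from Theorem 3, which limits neither time nor temporary workspace. Selection from an infinite $\mathcal M$ still requires a nonconvex optimization on the sketch, and we make no claim about its running time.

## V. Proofs

### A. Some useful lemmas and properties

**Property 1.** An $M$-projector $\Pi$ has rank $K$, and $\Pi\preceq P\otimes I$ for some projector $P$ of rank at most $K$. Each of $\tau_K(A)$, $\tau_K(Y)$ and $\sum_i\tau_k(Z_{m_i})$ is at most $\operatorname{cost}(\Pi)$.

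*Proof.* Let $P$ project onto the sum of the ranges of the $P_i$. Then $\|P^\perp Y\|_F=\|(P^\perp\otimes I)A\|_F\le\|\Pi^\perp A\|_F$. The three inequalities follow from the Eckart–Young theorem. ∎

**Lemma 1 (FD [7], [24]).** For a run of size $\ell$ on $Z$ with sketch $B$, let $R=ZZ^*-BB^*$. For $j<\ell$,
$$0\preceq R\preceq\frac{\tau_j(Z)}{\ell-j}I,\qquad \operatorname{tr}R\le\frac{\ell\,\tau_j(Z)}{\ell-j}.$$

*Proof.* Each update discards a positive semidefinite matrix of norm at most $\sigma_\ell^2$ and trace at least $\ell\sigma_\ell^2$. Hence $\ell\|R\|\le\operatorname{tr}R$. Splitting the trace along the top $j$ left singular vectors of $Z$ gives $\operatorname{tr}R\le j\|R\|+\tau_j(Z)$. ∎

The remaining lemmas are used only for Theorem 3.

**Lemma 2 (Greedy approximation [16], [17]).**

(i) Let $R$ be a vector and $\mathcal Q$ a set of nonzero vectors in a real inner product space. For each integer $j\ge1$ there is a combination $\hat R$ of at most $j$ elements of $\mathcal Q$ such that $\|R-\hat R\|\le\|R\|$ and
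$$|\langle R-\hat R,Q\rangle|\le\|R\|\|Q\|/\sqrt j\quad\text{for all }Q\in\mathcal Q.$$
Each term $Q$ has a coefficient of magnitude at most $\|R\|/\|Q\|$.

(ii) Let $\Sigma\succeq0$ be a $D\times D$ matrix of trace one, let $\mathcal P$ be a set of projectors, and let $0<\eta\le1$. There is a sum $G$ of at most $4\eta^{-2}\ln D$ terms $\pm\frac\eta2\Pi$, with $\Pi\in\mathcal P$, such that $\hat\Sigma=e^G/\operatorname{tr}e^G$ satisfies $|\operatorname{tr}\Pi(\hat\Sigma-\Sigma)|\le\eta$ for all $\Pi\in\mathcal P$.

*Proof.* (i) While some $Q$ violates the bound, subtract from the residual its projection onto $Q$. Each step lowers the squared norm by more than $\|R\|^2/j$.

(ii) Start with $G=0$. While $\operatorname{tr}F(\hat\Sigma-\Sigma)>\eta$ for some $F=\pm\Pi$, replace $G$ by $G-\eta F/2$. The potential $\ln\operatorname{tr}e^G-\operatorname{tr}(\Sigma G)$ is nonnegative and starts at $\ln D$. By the Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$, a step changes it by at most $-\frac\eta2\operatorname{tr}F(\hat\Sigma-\Sigma)+\eta^2/4<-\eta^2/4$. ∎

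**Lemma 3 (Few slices suffice).** For every real $C\succeq0$ and $0<\eta<1$, there is a real matrix $A'$ with $O((d+\rho)\eta^{-2}\log(d\rho))$ columns such that
$$\big|\,\|\Pi^\perp A'\|_F^2-\operatorname{tr}(\Pi^\perp C)\big|\le\eta\operatorname{tr}(\Pi^\perp C)$$
for every unitary $M$ and every $M$-projector $\Pi$.

*Proof.* The vectors $C^{1/2}\operatorname{Re}(v\otimes m)$, for $v\in\mathbb C^d$ and $m\in\mathbb C^\rho$, form the image of a quadratic map in $2(d+\rho)$ real variables. By [19, Theorem 2.6 and Lemma 2.15], the radial projection of this image onto the unit sphere has $t$-nets of logarithmic size $O((d+\rho)\log(d\rho/t))$. Dudley's inequality bounds its squared Gaussian width by $O((d+\rho)\log(d\rho))$.

By Gordon's theorem (see [22]), a normalized Gaussian matrix $\Omega$ with the stated number of columns has, with positive probability, $\|\Omega^Tu\|^2=(1\pm\eta)\|u\|^2$ for every $u$ in the image. Take $A'=C^{1/2}\Omega$. Since $\operatorname{Im}z=\operatorname{Re}(-\mathrm iz)$, we get $\|A'^Tz\|^2=(1\pm\eta)z^*Cz$ for all $z=v\otimes m$. Finally, $\Pi^\perp=\sum_iP_i^\perp\otimes m_im_i^*$ is a sum of matrices $zz^*$ of this form. ∎

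**Lemma 4 (Matrix products [20]).** Let $R$ be a fixed matrix, $j\ge1$, and $\vartheta,\delta\in(0,1]$. A normalized real Gaussian matrix $\Omega$ with $O((j+\log(1/\delta))/\vartheta^2)$ columns satisfies, with probability at least $1-\delta$,
$$\|R\Omega\Omega^TR^*-RR^*\|\le\vartheta\big(\|R\|^2+\|R\|_F^2/j\big).$$

The complex case follows from the real one, with a change of constant, by stacking real and imaginary parts.

### B. Error bound of coupled FD

*Proof of Theorem 1.* The space was counted in Section IV-E. Fix an admissible $\Pi$, and write $f=\operatorname{cost}(\Pi)$, $E=A-\hat A$ and $\alpha=\varepsilon/(64\mu)$. Let $J=P\otimes I$ be as in Property 1.

Since $SS^*\preceq SS^+$, Lemma 1 gives
$$(Y-\hat Y)(Y-\hat Y)^*=Y(I-SS^+)Y^*\preceq YY^*-BB^*\preceq\frac{f}{L-K}I .$$
Consequently
$$\|\Pi E\|_F^2\le\|JE\|_F^2=\|P(Y-\hat Y)\|_F^2\le\alpha f. \tag{3}$$
We will also use the elementary inequality
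$$\big|\|U\|_F^2-\|V\|_F^2\big|\le2\|U\|_F\|U-V\|_F+\|U-V\|_F^2. \tag{4}$$

*Case (a).* We have $(Y-\hat Y)\hat Y^*=0$, so $J\hat A$ is orthogonal to $JE$. Thus $\|JA\|_F^2-\|J\hat A\|_F^2=\|JE\|_F^2\in[0,\alpha f]$. The projector $J-\Pi$ is dominated by both $J$ and $\Pi^\perp$. Hence (3) and (4) give
$$\big|\|(J-\Pi)A\|_F^2-\|(J-\Pi)\hat A\|_F^2\big|\le(2\sqrt\alpha+\alpha)f.$$
Subtracting, the error in (2) is at most $(2\sqrt\alpha+2\alpha)f$. This is less than or equal to $\varepsilon f/3$, because $\alpha=\varepsilon^2/64$.

*Case (b).* Put $H=(I-S'S'^*)^{1/2}$. Then
$$C=B'B'^*+AH^2A^*,\qquad \hat C[A]=B'B'^*+\hat AH^2\hat A^* .$$
The error in (2) therefore equals $\big|\|\Pi AH\|_F^2-\|\Pi\hat AH\|_F^2\big|$. Lemma 1 for the side run gives
$$\|\Pi AH\|_F^2\le\frac{K\,\tau_K(A)}{Ks-K}\le\varepsilon\mu f .$$
Also $\|\Pi EH\|_F^2\le\alpha f$, by (3) and $\|H\|\le1$. By (4), the error is at most
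$$(2\sqrt{\varepsilon\mu\alpha}+\alpha)f\le(\varepsilon/4+\varepsilon/64)f.$$

*Case (c).* Define $H_i$ in the same way for the run on $Z_{m_i}$. Lemma 1, Property 1 and (3) give
$$\sum_i\|P_iZ_{m_i}H_i\|_F^2\le\sum_i\frac{k\,\tau_k(Z_{m_i})}{ks-k}\le\varepsilon\mu f,\qquad \sum_i\|P_i(Z_{m_i}-\hat Z_{m_i})H_i\|_F^2\le\alpha f .$$
Applying (4) to the stacked matrices yields the same bound as in case (b).

This proves (2). The last claim follows from $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

### C. The lower bound

*Proof of Theorem 2.* We find two prefixes that lead to the same memory state, and then a common suffix for which no output is correct on both streams. We use real entries and round them in the last step.

**Step 1: parameters.** For the query problem, put $k_0=0$. For selection, put $k_0=\lfloor k/2\rfloor+1$. In both cases $\kappa=k-k_0\ge k/4$. Let $d'=\lceil d/2\rceil$.

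There is an absolute constant $c_2\ge1$ such that at least half of all $d'\times\kappa$ sign matrices have norm at most $c_2\sqrt{d'}$ [22]. Call these matrices, divided by $c_2\sqrt{d'}$, *blocks*. Put $c_1=1/(2c_2^2)$, $\varepsilon_0=c_1/64$, $\theta=\varepsilon_0/\varepsilon$, and
$$r=\min\{q,\lfloor\rho/2\rfloor,\lfloor\theta^2\rfloor\},\qquad h=\min\Big\{\Big\lfloor\frac{\theta}{\sqrt r}\Big\rfloor,\Big\lfloor\frac d{4k}\Big\rfloor\Big\},\qquad b=2\Big\lfloor\frac\rho{2r}\Big\rfloor .$$
Then $r=\Theta(\mu^2)$, $h\ge1$ and $\rho/2\le rb\le\rho$.

In $\mathbb R^d$, fix the following mutually orthogonal subspaces: the ranges of $h$ *anchor* isometries $F_1,\dots,F_h\in\mathbb R^{d\times\kappa}$, a *data space* of dimension $d'$, and a *lock space* of dimension $2k_0$. Regard blocks as $d\times\kappa$ matrices with range in the data space.

**Step 2: transforms.** Index $rb$ of the tube coordinates by $u=(a,i)\in\mathbb Z_r\times[b]$, and call them *active*. Let $\phi_a=b^{-1/2}\sum_ie_{a,i}$. For $\sigma\in\mathbb Z_r$, consider the orthogonal map that sends each $\phi_a$ to $\phi_{a+\sigma}$ and fixes their orthogonal complement. Let $M_\sigma$ be its inverse. Its active directions are
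$$m_{a,i}=e_{a,i}+(\phi_{a+\sigma}-\phi_a)/\sqrt b .$$
Put $\mathcal M_0=\{M_\sigma:\sigma\in\mathbb Z_r\}$.

**Step 3: prefixes.** Consider arrays of blocks $W_{g,j,u}$, with $g\in[h]$, $j\in\mathbb Z_r$ and $u$ active, subject to $W_{g,j,(a,i+b/2)}=-W_{g,j,(a,i)}$ for $i\le b/2$. An array defines a prefix with the $hr\kappa$ slices
$$x_{g,j,l}=\sqrt{rb}\;F_ge_l\otimes\phi_j+\sum_uW_{g,j,u}e_l\otimes e_u,\qquad l\in[\kappa].$$
By the sign condition, contracting the second term with any $\phi_a$ gives zero. Under $M_\sigma$, and for $u=(a,i)$, we obtain
$$(I\otimes m_u^T)\,x_{g,j,l}=\sqrt r\,\mathbf 1[j=a+\sigma]\,F_ge_l+W_{g,j,u}e_l. \tag{5}$$

An array has $n_b=hr^2b/2$ free blocks, and hence
$$\nu=n_bd'\kappa=\Omega(hr\rho dk)=\Omega(\Psi)$$
free signs. There are at least $2^{\nu-n_b}\ge2^{0.95\nu}$ arrays. Suppose that the algorithm uses at most $\nu/8$ bits. Then at least $2^{0.825\nu}$ arrays lead to one state. A Hamming ball of radius $\nu/4$ has at most $2^\nu e^{-\nu/8}<2^{0.82\nu}$ points. So two arrays $W,W'$ lead to the same state and differ in more than $\nu/4$ free signs.

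A difference $D$ of two blocks has $\|D\|\le2$, so $\|D\|_*\ge\|D\|_F^2/2$. The average nuclear distance between corresponding blocks of $W$ and $W'$ is therefore at least $c_1\kappa$. Group the blocks by the pair $(g,j-a)$. For some pair $(g,\sigma)$, the differences $D_u=W_{g,a+\sigma,u}-W'_{g,a+\sigma,u}$ satisfy
$$\sum_u\|D_u\|_*\ge c_1\kappa rb. \tag{6}$$
Fix this pair, the transform $M_\sigma$, and $F=F_g$.

**Step 4: a common suffix.** Let $C_u$ and $C'_u$ be the covariances of the two prefixes in direction $m_u$. Put $\bar C_u=(C_u+C'_u)/2$ and $\lambda=2hr$. By (5), all three matrices have norm at most $\lambda$ and trace at most $\lambda\kappa$.

By the polar decomposition, there is an isometry $Q_u$ into the data space with $\operatorname{tr}(Q_u^TD_u)=\|D_u\|_*$. Define the mutually orthogonal rank-$\kappa$ projectors
$$P_u^\pm=\tfrac12(F\pm Q_u)(F\pm Q_u)^T.$$
By (5),
$$\operatorname{tr}\big((P_u^+-P_u^-)(C_u-C_u')\big)=2\operatorname{tr}\big(Q_u^T(C_u-C'_u)F\big)=2\sqrt r\,\|D_u\|_* . \tag{7}$$

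Let $R_u=P_u^++P_u^-$ and
$$G_u=2\lambda R_u+2R_u^\perp\bar C_uR_u^\perp .$$
Since $\bar C_u\preceq2R_u\bar C_uR_u+2R_u^\perp\bar C_uR_u^\perp$, we have $\bar C_u\preceq G_u\preceq2\lambda I$. Also $\operatorname{tr}G_u\le6\lambda\kappa$. For inactive $u$, put $G_u=0$ and let $P_u^\pm=FF^T$.

Append to both prefixes at most $d\rho$ slices with total covariance $\sum_u(G_u-\bar C_u)\otimes m_um_u^T$. In direction $m_u$, the two streams now have covariances $G_u\pm(C_u-C'_u)/2$. Call their cost functions $f$ and $f'$, and put
$$\beta=\sum_{u\text{ active}}(\operatorname{tr}G_u-2\lambda\kappa)\le8hr\cdot\kappa rb,\qquad \gamma=c_1\sqrt r\cdot\kappa rb .$$
Since $h\sqrt r\le\theta$, we have $2\varepsilon\beta\le\gamma/4$. For $\Pi^\pm=\sum_uP_u^\pm\otimes m_um_u^T$, equations (6) and (7) give
$$f(\Pi^+)+f'(\Pi^-)\le2\beta-\gamma .$$

The algorithm returns the same $\Pi$ on both streams. Reserving $\gamma/8$ for rounding and additive error, correctness requires
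$$f(\Pi)+f'(\Pi)\le(1+\varepsilon)(2\beta-\gamma)+\gamma/8\le2\beta-\gamma/2. \tag{8}$$
In the query problem, reveal $M_\sigma$. Then $\Pi=\sum_uP_u\otimes m_um_u^T$ with $\operatorname{rank}P_u=\kappa$, and
$$f(\Pi)+f'(\Pi)=2\sum_u\operatorname{tr}(P_u^\perp G_u)\ge2\beta .$$
This contradicts (8).

**Step 5: forcing the transform.** For selection, identify the lock space with $\mathbb R^2\otimes\mathbb R^{k_0}$. Assign to the $\rho$ directions, active or not, unit vectors $z_u\in\mathbb R^2$ at angles $0,\pi/\rho,\dots,(\rho-1)\pi/\rho$. Put
$$E_u=z_uz_u^T\otimes I_{k_0},\qquad \Pi_0=\sum_uE_u\otimes m_um_u^T .$$
Append further slices with covariance $\Lambda\Pi_0$, where $\Lambda$ is a sufficiently large polynomial in $d\rho$. The projectors $\Pi^\pm+\Pi_0$ are admissible and have the costs computed in Step 4. Hence (8) is still required.

Write the output as $\Pi=\sum_jP_j\otimes y_jy_j^*$. The numbers $p_{uj}=|\langle m_u,y_j\rangle|^2$ form a doubly stochastic matrix. By (8),
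$$\xi:=\operatorname{tr}(\Pi^\perp\Pi_0)=\sum_{u,j}p_{uj}\operatorname{tr}(P_j^\perp E_u)\le2\beta/\Lambda .$$

For $u\ne v$, the matrix $E_u+E_v$ is at least $1-\cos(\pi/\rho)\ge2/\rho^2$ on the lock space. That space has dimension $2k_0\ge k+1$, so $\operatorname{tr}P_j^\perp(E_u+E_v)\ge2/\rho^2$. For each $j$, at most one $u$ can therefore have $\operatorname{tr}(P_j^\perp E_u)<\rho^{-2}$. The weights $p_{uj}$ of all other $u$ sum to at most $\rho^2\xi<1/2$. Thus such an index $u(j)$ exists, and
$$p_{u(j),j}\ge1-\rho^2\xi>\tfrac12,\qquad \operatorname{tr}(P_j^\perp E_{u(j)})\le2\xi .$$

The first inequality shows that $j\mapsto u(j)$ is a bijection. It also shows that replacing every $y_j$ by $m_{u(j)}$ changes $\Pi$ by at most $\rho^2\sqrt\xi$ in norm. The second shows that the compression of $P_j$ to the complement of the lock space has trace at most $\kappa+2\xi$. Each $G_u$ is supported on that complement. Dropping the nonnegative cost of the lock slices, we obtain
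$$\tfrac12\big(f(\Pi)+f'(\Pi)\big)\ge\beta-4\lambda\rho\xi-\rho^2\sqrt\xi\sum_u\operatorname{tr}G_u\ge\beta-\gamma/8$$
for our choice of $\Lambda$. This again contradicts (8).

**Step 6: integer entries.** All entries and stream lengths are bounded by a fixed polynomial in $d\rho$, and $\gamma\ge c_1$. Before feeding a slice to the algorithm, multiply it by one fixed, sufficiently large polynomial and round it to integers. After rescaling, this changes the cost of every projector by at most $\gamma/100$. These changes and the permitted additive error fit within the $\gamma/8$ reserved in (8). ∎

### D. The matching upper bound

*Proof of Theorem 3.* Let $\eta=c\varepsilon/\log N$ for a small constant $c>0$. We first show that every real $C=AA^T\succeq0$ has a description by $\tilde O(dK\mu/\varepsilon)$ numbers that determines all admissible costs within a factor $1\pm O(\eta)$. The description always includes $\operatorname{tr}C$. One admissible projector takes $O(dK+\rho^2)=O(dK)$ numbers.

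**Case $\mu=1/\varepsilon$.** Take $A'$ from Lemma 3, and write $f(\Pi)=\|\Pi^\perp A'\|_F^2$. Let $\Pi_1$ minimize $f$ among admissible projectors. Put $H=\Pi_1A'$ and $R=A'-H$. For every admissible $\Pi$, we have $\|R\|_F^2\le f(\Pi)$ and $\|\Pi^\perp H\|_F\le2\sqrt{f(\Pi)}$. Moreover,
$$f(\Pi)=\|\Pi^\perp H\|_F^2+2\operatorname{Re}\langle\Pi^\perp H,R\rangle+\operatorname{tr}(\Pi^\perp RR^*).$$

Store $H$ through $\Pi_1$ and its $K\times\tilde O(d/\eta^2)$ coefficient matrix. This gives the first term exactly, and we may assume $R\ne0$.

For the second term, apply Lemma 2(i) to $R$, with $j=\lceil\eta^{-2}\rceil$ and with $\mathcal Q$ the set of matrices $\Pi^\perp H$ of Frobenius norm at least $\eta\|R\|_F$. Replacing $R$ by $\hat R$ changes the term by at most $4\eta f(\Pi)$. When $\Pi^\perp H\notin\mathcal Q$, this follows from Cauchy–Schwarz.

For the third term, apply Lemma 2(ii) to $RR^*/\|R\|_F^2$. The error is at most $\eta f(\Pi)$. These two approximations use $\tilde O(\eta^{-2})$ projectors and scalars, so the total size is $\tilde O(dK/\eta^2)$.

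**Case $\mu=\sqrt\rho$.** Let $j=\lceil\sqrt\rho/\eta\rceil$ and $\tau=\tau_K(A)$. Store the top $K+kj$ eigenpairs of $C$, or all of them if there are fewer. The remainder $R$ satisfies
$$\|R\|_F^2\le\|R\|\operatorname{tr}R\le\tau^2/(kj).$$
Apply Lemma 2(i) with $\mathcal Q$ the admissible projectors. Then
$$|\operatorname{tr}\Pi(R-\hat R)|\le\sqrt{K/j}\,\|R\|_F\le\tau\sqrt\rho/j\le\eta\operatorname{cost}(\Pi).$$
The size is $O(dK(\rho+j))$, and $\rho=\mu^2\le\mu/\varepsilon$.

**Case $\mu=\sqrt q$.** Let $j=\lceil k/(\eta\sqrt q)\rceil$. For each of the at most $q\rho$ directions $m$, store the top $k+j$ eigenpairs of $C_m$. Let $Q_m$ project onto their span, and put $R_m=Q_m^\perp Z_m$. Then $\|R_m\|^2+\|R_m\|_F^2/j\le2\tau_k(Z_m)/j$.

By Lemma 4 and a union bound, one matrix $\Omega$ with $\tilde O(qj)$ columns and polynomially bounded entries satisfies, for all these $m$,
$$\|R_m\Omega\Omega^TR_m^*-R_mR_m^*\|\le\frac{2\tau_k(Z_m)}{j\sqrt q}\le\frac{2\eta}k\,\tau_k(Z_m).$$
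Store $A\Omega$. It determines each $R_m\Omega=Q_m^\perp(I\otimes m^*)A\Omega$, and so determines each $C_m$ to the displayed accuracy. By Property 1, the error in the cost is at most $2\eta\operatorname{cost}(\Pi)$. The size is $\tilde O(dK(q+\sqrt q/\eta))$, and $q\le\mu/\varepsilon$.

In the last two cases we may instead store $C$, or all the $C_m$, using $O(d^2\rho\mu^2)$ numbers. In the first case $\Psi=dK\mu/\varepsilon$. Hence $\tilde O(\Psi)$ numbers always suffice.

**Rounding.** For $0\le i\le\log_2N$, let $\mathcal C_i$ be the set of real symmetric matrices with $C\succeq2^iN^{-4}I$ and $\operatorname{tr}C\le2^{i+1}N^3$. On $\mathcal C_i$, every cost is at least $N^{-4}$, and every stored number is bounded by $N^{O(1)}$.

The estimates above are built from polynomials of bounded degree in the stored numbers and from the map $G\mapsto e^G/\operatorname{tr}e^G$. This map is $2$-Lipschitz from the spectral to the nuclear norm. We may therefore round each number to $O(\log N)$ bits. Two matrices with the same rounded description have all admissible costs within a factor $e^{\pm O(\eta)}$. For each description that occurs, fix one representative in $\mathcal C_i$.

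**Streaming.** Keep at most one representative on each level, as in a binary counter [21]. Insert a slice on level $0$ as the representative of $x_tx_t^T+N^{-4}I$. When a level $i$ holds two representatives, their sum lies in $\mathcal C_{i+1}$, and we replace them by the representative of that sum. The state takes $\tilde O(\Psi)$ bits.

Costs are nonnegative and additive in $C$, and each slice passes through $O(\log N)$ replacements. The sum of the stored matrices therefore has all admissible costs within a factor $e^{\pm O(c\varepsilon)}$ of those of $C+nN^{-4}I$. The added multiple of the identity raises any cost by at most $N^{-2}$. For small $c$, minimizing the stored cost solves both problems. ∎

### E. Randomness and a second pass

*Proof of Theorem 4.* Put $\eta=\varepsilon/8$, $\ell=K+\lceil K/\eta\rceil$ and $\tau=\tau_K(Y)$. Run FD of size $\ell$ on $Y$. Let $W$ have $\min\{\ell,d\}$ real orthonormal columns whose span contains the sketch, and put $E=(I-WW^T)Y$. Lemma 1 gives
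$$K\|E\|^2\le\eta\tau,\qquad\|E\|_F^2\le2\tau .$$
Call a tubal projector *internal* if every $P_i$ has range in the complex span of $W$. Its cost is $\|E\|_F^2$ plus its cost on the tensor with unfolding $WW^TY$.

For every $M$, some internal $M$-projector has cost at most $(1+\eta)\mathrm{OPT}_M$. To see this, let $Y'$ be the unfolding of the optimal approximation. It has rank at most $K$, so
$$\|(I-WW^T)(Y-Y')\|_F^2\ge\tau_K(E)\ge\|E\|_F^2-\eta\tau .$$
It follows that
$$\|Y-WW^TY'\|_F^2=\|W^T(Y-Y')\|_F^2+\|E\|_F^2\le\mathrm{OPT}_M+\eta\tau .$$
The tensor with unfolding $WW^TY'$ is fixed by some internal $M$-projector, and $\tau\le\mathrm{OPT}_M$. This proves the claim.

A second pass computes the covariance of the vectorized slices $W^TX_t$. This determines all internal costs and gives the two-pass algorithm.

For one pass, draw a CountSketch matrix $\Phi\in\mathbb R^{w\times d}$ from four-wise independent hash functions. Maintain the covariance of the vectorized slices $\Phi X_t$, which takes $w^2\rho^2$ numbers. For fixed $U$ and $V$, we have [23]
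$$\mathbb E\|U^T\Phi^T\Phi V-U^TV\|_F^2\le2\|U\|_F^2\|V\|_F^2/w .$$
The matrices $W$ and $E$ do not depend on $\Phi$, and $W^TE=0$. For a suitable $w=O(\ell^2+\ell/\eta^2)$, Markov's inequality gives, with probability at least $0.9$,
$$\|W^T\Phi^T\Phi W-I\|\le\tfrac12,\qquad\|W^T\Phi^T\Phi E\|_F\le\tfrac12\eta\sqrt\tau .$$
On this event, $\tilde Y=W(\Phi W)^+\Phi Y$ satisfies $\|\tilde Y-WW^TY\|_F\le\eta\sqrt\tau$.

The stored covariance determines the cost $\tilde f(\Pi)$ of every internal projector on $\tilde Y$. By the triangle inequality,
$$\Big|\sqrt{\|E\|_F^2+\tilde f(\Pi)}-\sqrt{\operatorname{cost}(\Pi)}\Big|\le\eta\sqrt\tau .$$
In either problem, an internal minimizer of $\tilde f$ is therefore optimal within a factor $(\sqrt{1+\eta}+2\eta)^2\le1+\varepsilon$.

In the bit model, the covariance of the slices $\Phi X_t$ is integral. Rounding the FD sketch after each update changes $YY^T-BB^T$ by an arbitrarily small inverse polynomial in nuclear norm. Lemma 1 and the bounds above then hold with $\tau$ increased by an inverse polynomial. Rounding in the second pass also changes costs by only an inverse polynomial. The additive error $1/N$ absorbs both. ∎

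## VI. Conclusion

For deterministic one-pass low-tubal-rank approximation, postponing the choice of transform multiplies the space by $\min\{\sqrt q,\sqrt\rho,1/\varepsilon\}$, until storing the covariances becomes cheaper. At constant accuracy, the space advantage of t-FD over matricization therefore survives, up to logarithms, even when the transform is unknown. At high accuracy and for all transforms, the advantage falls from $\rho$ to $\sqrt\rho$, and for large $d$ randomness restores it. It remains open whether a deterministic algorithm can attain this bound with polynomial time and comparable workspace when $d$ and $\rho$ are of the same order.
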